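\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\renewcommand{\L}{\mathbb{L}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{aex}{Example}[section]
\newenvironment{proof}[1]{\par\noindent\textit{Proof#1.\,}}{\hspace*{\fill}~$\Box$\par\medskip}

\title{A variational formula for deviation probabilities of reversible kernels with rejection and a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $P$ be a $\pi$-reversible Markov kernel with a spectral gap on $\L^2(\pi)$, and let $S_n$ be the sum of a centered function $f\in\L^2(\pi)$ along the chain. Assume that the rejection probability of $P$ is bounded away from zero where $f$ is large, and that $f$ is bounded from below (a weaker condition suffices). We obtain an asymptotic equivalent of $\log\P(S_n\geq t_n)$. When $f$ is unbounded and has moments of all orders, it is valid in the whole range $\sqrt{n\log n}\ll t_n=O(n)$. It involves the asymptotic variance and one other quantity, the least $\L^2$ error with which a multiplicative drift inequality can be satisfied. The state space is arbitrary, and neither compactness nor regular variation is assumed. The formula is made explicit for finite range Random Walk Metropolis-Hastings kernels with isotropic proposal, isotropic exponential tails and $f$ of power growth.
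\end{abstract}

\begin{center}
AMS subject classification : 60J05, 60F10, 60J22, 47A55

Keywords : Metropolis-Hastings algorithms, Spectral gap, Large deviations, Drift condition
\end{center}

\section{Introduction}

Let $\pi$ be a probability measure on a measurable space, and let $P$ be a $\pi$-reversible Markov kernel. We write
\begin{equation}\label{def-P}
P(x,dy)=r(x)\,\delta_x(dy)+T(x,dy),
\end{equation}
where $r\geq0$ is measurable and $T$ is a nonnegative kernel. For a Metropolis-Hastings kernel, $r$ is the rejection probability. The scalar product of the real space $\L^2(\pi)$ is denoted by $\langle\cdot,\cdot\rangle$, and its cone of nonnegative functions by $\L^2_+$. Norms of functions and of operators on $\L^p(\pi)$ are denoted by $\|\cdot\|_p$. Inequalities between functions hold $\pi$-almost everywhere. With $\Pi g:=\pi(g)1$, the spectral gap property is
\begin{equation}\label{H1}
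\varrho_2:=\|P-\Pi\|_2<1. \tag{H1}
\end{equation}
Let $(X_k)_{k\geq0}$ be the associated chain, with law $\P_\mu$ when $X_0\sim\mu$. Fix a nonzero $f\in\L^2(\pi)$ with $\pi(f)=0$, and set
$$S_n:=\sum_{k=1}^nf(X_k),\qquad \sigma^2:=\langle f,(\Id+P)(\Id-P)^{-1}f\rangle\in(0,\infty).$$
Then $S_n/n$ is the error of the Monte Carlo estimator, and $S_n/\sqrt n$ is asymptotically normal with variance $\sigma^2$, see \cite{KV86,RR97}. The number of iterations needed to reach a given accuracy with high confidence depends on the probabilities $\P_\mu(S_n\geq t)$ for $t\gg\sqrt n$. When $f$ is unbounded, these are sensitive to the behaviour of the kernel at infinity.

Herv\'e and Ledoux \cite{HL16} measured this behaviour through the essential spectral radius of finite range Metropolis-Hastings kernels on $\R$. Their bound adds the contribution of the accepted moves at infinity to that of the rejections, and so dispenses with the compactness of $T$. The purpose of this paper is to find the exact joint effect of these two contributions on $\P_\mu(S_n\geq t)$, on the logarithmic scale.

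For $\theta,\eta>0$ define, with $\inf\emptyset=+\infty$,
\begin{equation}\label{def-J}
J_\eta(\theta):=\inf\bigg\{\log\frac{\pi(h^2)}{\pi(h)^2}\ :\ h\in\L^2_+\setminus\{0\},\ \ Ph\geq e^{\eta-\theta f}h\bigg\}\in[0,+\infty].
\end{equation}
A function $h$ as in (\ref{def-J}) is called a subsolution. Next set $\Lambda_\eta(0):=0$ and, for $y,t>0$,
\begin{equation}\label{def-I}
\Lambda_\eta(y):=\inf_{\theta>0}\big\{\theta y+J_\eta(\theta)\big\},\qquad
I_{n,\eta}(t):=\inf_{0\leq y\leq t}\bigg\{\frac{(t-y)^2}{2n\sigma^2}+\Lambda_\eta(y)\bigg\}.
\end{equation}
Here is the simplest form of our result. Assume (\ref{H1}). Suppose that $f$ is bounded from below, is unbounded from above and has moments of all orders, and that $r$ is bounded away from zero where $f$ is large. If $\eta_n\to0$ slowly enough and $\mu$ has a bounded density with respect to $\pi$, then
\begin{equation}\label{main}
-\log\P_\mu(S_n\geq t_n)\sim I_{n,\eta_n}(t_n)\qquad\text{whenever }\ \sqrt{n\log n}\ll t_n=O(n).
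\end{equation}
The infimum (\ref{def-J}) has a dual expression in terms of drift functions, so it can be bounded from both sides by test functions. In Section~\ref{sec-main} we use this to compute the rate for a class of Random Walk Metropolis-Hastings (RWMH) kernels with exponential tails. For the Laplace example of \cite{HL16} and $f(x)=x$, we get $-\log\P_\mu(S_n\geq\delta n)\sim C\sqrt{\delta n}$ with an explicit $C\approx0.205$.

For bounded $f$, exponential inequalities follow from (\ref{H1}), see \cite{Lez01}. Unbounded functions are treated in \cite{KM05} under a multiplicative drift condition of Donsker-Varadhan type. Milinanni and Nyquist \cite{MN24} showed that RWMH kernels have no drift function of this type. Without such a condition, stretched exponential upper bounds are proved in \cite{MPR11} for mixing sequences and in \cite{AB15} for Markov chains. These bounds do not identify the constant in the stretched exponential term. The Gaussian range is studied in \cite{DG01} by regeneration.

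The closest works that we know give exact exponents for particular one-dimensional processes: the reflected random walk \cite{DM14,BBRZ}, and Langevin diffusions with a power drift and a power functional \cite{BBLZ}. They rely on a sample path analysis of one large regeneration cycle. The competition in (\ref{def-I}) between a Gaussian term and one large contribution goes back to A.~V.~Nagaev \cite{Nag69} for independent Weibull-like variables, see also \cite{BKLP22}. The new point here is that the cost $\Lambda_\eta$ of the large contribution is identified for a general kernel, without any scaling structure.

\section{The exponent of the deviation probabilities}\label{sec-main}

Besides (\ref{H1}) we consider the following conditions, where $f^\pm:=\max(\pm f,0)$:
\begin{gather}
\exists\, r_0\in(0,1],\ \exists\, z_0\geq0,\qquad r\geq r_0\ \text{ on }\{f>z_0\}, \label{H2}\tag{H2}\\
\sup_{k\geq1}\big\|1_{\{f>0\}}\,P^kf^-\big\|_\infty<\infty. \label{H3}\tag{H3}
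\end{gather}
Condition (\ref{H2}) holds for every lazy kernel. Condition (\ref{H3}) holds whenever $f$ is bounded from below.

\begin{theo}\label{theo}
Assume (\ref{H1}) and (\ref{H2}). Let $\mu$ be a probability measure with a bounded density with respect to $\pi$. Let $\eta_n\to0$ and $t_n=O(n)$ be positive sequences such that $I_n:=I_{n,\eta_n}(t_n)$ satisfies
\begin{equation}\label{range}
I_n/\log n\to\infty\qquad\text{and}\qquad I_n=o(n\eta_n).
\end{equation}
\begin{enumerate}[(a)]
\item We have $\P_\mu(\max_{k\leq n}S_k\geq t_n)\leq\exp(-(1-o(1))I_n)$.
\item If (\ref{H3}) holds, then $-\log\P_\mu(S_n\geq t_n)\sim I_n$.
\item If $I_n=o(t_n^2/n)$, in particular if $t_n=\delta n$ with $\delta>0$, then, without (\ref{H3}),
$$-\log\P_\pi\big(\max_{k\leq n}S_k\geq t_n\big)\sim I_n\sim\Lambda_{\eta_n}(t_n).$$
\end{enumerate}
\end{theo}

Two propositions complete this statement. The first one is the dual formula for $J_\eta$. The second one checks (\ref{range}) from the distribution of $f$, and gives (\ref{main}).

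\begin{pro}\label{pro-dual}
For all $\theta,\eta>0$,
\begin{equation}\label{dual}
e^{-J_\eta(\theta)}=\inf_{g\in\L^2_+}\|R_g\|_2^2\qquad\text{with }\ R_g:=\big(1+Pg-e^{\eta-\theta f}g\big)^+.
\end{equation}
\end{pro}

\begin{pro}\label{pro-range}
Assume (\ref{H1}) and (\ref{H2}), and that $f^+$ has moments of all orders but is not essentially bounded. Then $\Lambda_1(n)=o(n)$. Moreover (\ref{range}) holds as soon as $t_n=O(n)$, $t_n/\sqrt{n\log n}\to\infty$, and
$$\max\big(1/\log n,\ \sqrt{\Lambda_1(n)/n}\,\big)\leq\eta_n\to0.$$
\end{pro}

These three results are proved in Section~\ref{sec-proof}.

\begin{rem}
The equality $R_g=0$ means that $e^{\theta f}(1+Pg)\leq e^\eta g$. This is a multiplicative drift inequality, akin to that of \cite{KM05}. Under (\ref{H2}) it has no finite nonnegative solution if $f^+$ is not essentially bounded, because $Pg\geq rg$. Theorem~\ref{theo} and (\ref{dual}) show that the size of this failure, measured in $\L^2(\pi)$, determines the exponent.
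\end{rem}

\begin{rem}\label{rem-rej}
The indicator function of $\{re^{\theta f}\geq e^\eta\}$ is a subsolution when this set has positive measure. It corresponds to a chain which reaches a point where $f$ is large and then rejects all proposals for a long time. Example~\ref{ex-lap} shows that it can be far from optimal.
\end{rem}

We now apply Theorem~\ref{theo} to RWMH kernels on $\R^d$. The target has a positive continuous density $\pi(x)=e^{-U(x)}$, and
$$T(x,dy)=\Delta(y-x)\min\big(1,\pi(y)/\pi(x)\big)\,dy.$$
Here $\Delta$ is a radial probability density, which is bounded away from zero near the origin and vanishes for $|u|>s$. We assume that, for some $c\in(0,\infty)$,
\begin{equation}\label{tail}
\lim_{|x|\to\infty}\ \sup_{|u|\leq s}\Big|U(x+u)-U(x)-c\,\frac{u\cdot x}{|x|}\Big|=0.
\end{equation}
In particular $U(x)\sim c|x|$. Denote by $u_1$ the first coordinate of $u$, and set
$$r_*:=\int\Delta(u)\,(1-e^{-cu_1})^+\,du>0,\qquad \varphi(p):=r_*+\int\Delta(u)\,e^{-c|u_1|/2+pu_1}\,du.$$
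The function $\varphi$ is even, log-convex and strictly increasing on $[0,\infty)$, and $\varphi(c/2)=1$. Hence $\gamma:=\varphi(0)<1$. For $d=1$ we have
$$\gamma=1-\int_0^s\Delta(u)\,(1-e^{-cu/2})^2\,du,$$
which is the constant $\gamma_\infty$ in the bound of the essential spectral radius in \cite[Cor.~1]{HL16}.

\begin{cor}\label{cor}
Let $P$ be an RWMH kernel as above, and let $f$ be locally bounded with $\pi(f)=0$. Assume that, for some $q>0$ and as $|x|\to\infty$, either $f(x)\sim|x|^q$, or $d=1$ and $f(x)\sim\mathrm{sgn}(x)|x|^q$. Set
$$B:=\int_{-c/2}^{c/2}\big(-\log\varphi(p)\big)^{1/q}\,dp,\qquad \Lambda_*(y):=(q+1)\Big(\frac Bq\Big)^{\frac q{q+1}}y^{\frac1{q+1}}.$$
If $d\mu/d\pi$ is bounded, $t_n=O(n)$ and $t_n/\sqrt{n\log n}\to\infty$, then
\begin{equation}\label{cor-eq}
-\log\P_\mu(S_n\geq t_n)\sim\min_{0\leq y\leq t_n}\bigg\{\frac{(t_n-y)^2}{2n\sigma^2}+\Lambda_*(y)\bigg\}.
\end{equation}
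In particular $-\log\P_\mu(S_n\geq\delta n)\sim\Lambda_*(\delta n)$ for every $\delta>0$.
\end{cor}

\begin{proof}{}
Our test functions are products of the drift function $\pi^{-1/2}$, which is used in \cite{RT96} and \cite[Rem.~1]{HL16}, and of an exponential weight of Agmon type \cite{Agm82}. Given a bounded uniformly continuous function $v:[0,\infty)\to\R$ and $L>0$, set
$$G(z):=L\int_0^{z/L}v,\qquad Y(x):=\pi(x)^{-1/2}e^{G(|x|)}.$$
On bounded sets, $Y$ and $PY$ are bounded uniformly in $L$. We have
$$\frac{PY(x)}{Y(x)}=r(x)+\int\Delta(u)\,e^{-|U(x+u)-U(x)|/2}\,e^{G(|x+u|)-G(|x|)}\,du.$$
By (\ref{tail}), $r(x)\to r_*$ as $|x|\to\infty$, and
\begin{equation}\label{symbol}
\log\frac{PY(x)}{Y(x)}-\log\varphi\big(v(|x|/L)\big)\longrightarrow0\qquad\text{as }\min(|x|,L)\to\infty.
\end{equation}

\emph{Step 1: the hypotheses.} Take $v=0$. Then (\ref{symbol}) is a geometric drift condition outside a compact set. The kernel is irreducible and aperiodic, and compact sets are small \cite[Th.~2.2]{RT96}. So $P$ is geometrically ergodic, which implies (\ref{H1}) for a reversible kernel \cite{RR97}. Condition (\ref{H2}) holds because $r_*>0$ and $f$ is locally bounded.

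If $f\sim|x|^q$, then $f$ is bounded from below. In the other case set $Y_-:=Y1_{(-\infty,0)}$. By (\ref{symbol}) and the finite range, $PY_-\leq bY_-+C$ for some $b<1$. Thus $P^kY_-\leq Y_-+C/(1-b)$. Since $f^-\leq C'(1+Y_-)$ and $Y_-$ is bounded on $\{f>0\}$, Condition (\ref{H3}) holds.

In Steps 2 and 3 we prove that
\begin{equation}\label{J-asym}
J_\eta(\theta)\sim B\,\theta^{-1/q}\qquad\text{as }\eta\to0,\text{ uniformly in }\theta\in(0,\eta^2].
\end{equation}
Let $z_*:=(-\log\gamma)^{1/q}$. For $z\in[0,z_*]$ define $p(z)\in[0,c/2]$ by $\log\varphi(p(z))=-z^q$, and set $p(z):=0$ for $z>z_*$. This function is continuous. By Fubini's theorem, $B=2\int_0^{z_*}p(z)\,dz<cz_*$.

\emph{Step 2: lower bound in (\ref{J-asym}).} Fix $\varepsilon\in(0,1)$ and take
$$v:=-(1-\varepsilon)p,\qquad L:=\big((1-\varepsilon)/\theta\big)^{1/q},\qquad D:=\{|x|\leq z_*L\}.$$
The constants below do not depend on $\theta$ or $\eta$. Since $p\leq c/2$, we have $Y(x)\geq c_1e^{\varepsilon c|x|/4}$ with $c_1>0$. Uniformly on $D$, we have $\theta f(x)\leq(1-\varepsilon)(|x|/L)^q+o(1)$. Log-convexity gives
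$$\log\varphi(v(z))\leq-(1-\varepsilon)z^q+\varepsilon\log\gamma\qquad(0\leq z\leq z_*).$$
Set $b:=\gamma^{\varepsilon/2}$. By (\ref{symbol}) there is $C_1$ such that $e^{\theta f}PY\leq bY+C_1$ on $D$ for small $\eta$.

Let $\kappa:=2(C_1+2)/\eta$ and $g:=(Y+\kappa)1_D$. We claim that on $D$
$$e^{\theta f}(1+Pg)\leq bY+C_1+e^{\theta f}(1+\kappa)\leq e^\eta(Y+\kappa).$$
Only the second inequality needs a proof. Where $\theta f\leq\eta/2$, it follows from $(e^\eta-e^{\eta/2})\kappa\geq C_1+2$. At the other points $f>1/(2\eta)$, so that $|x|\geq c_2\eta^{-1/q}$. There $(1-b)Y$ exceeds $C_1+e^{\theta f}(1+\kappa)$, which is $O(1/\eta)$ on $D$. This proves the claim, so $R_g=0$ on $D$.

Outside $D$ we have $R_g=1+P(g1_\Sigma)$, where $\Sigma:=\{z_*L-s\leq|x|\leq z_*L\}$. On $\Sigma$ we have $g\leq2Y$ and $\pi Y^2\leq Ce^{-(1-\varepsilon)BL}$. Moreover $\pi(D^c)\leq e^{-BL}$ for large $L$, since $B<cz_*$. Therefore $\|R_g\|_2^2\leq CL^{d-1}e^{-(1-\varepsilon)BL}$. Proposition~\ref{pro-dual} gives the lower bound, since $\varepsilon$ is arbitrary.

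\emph{Step 3: upper bound in (\ref{J-asym}).} Fix $\varepsilon\in(0,c/4)$ and take $L:=\theta^{-1/q}$. Let $v$ be equal to $p+\varepsilon$ on $[0,z_*+\varepsilon]$, equal to $-\varepsilon$ on $[z_*+2\varepsilon,\infty)$, and affine in between. Then $Y(x)\geq c_3e^{c|x|/8}$ with $c_3>0$. By strict monotonicity of $\varphi$ and compactness, there is $\beta>0$ such that
$$\log\varphi(v(z))+\min(z,z_*+\varepsilon)^q\geq3\beta\qquad(z\geq0).$$
Write $m(x):=\min(|x|/L,z_*+\varepsilon)^q$. By (\ref{symbol}) there is $a>s$ such that $PY\geq e^{2\beta-m}Y$ on $\{|x|>a\}$ for large $L$. Let $\kappa$ be a bound of $Y$ on $\{|x|\leq a\}$ which does not depend on $L$. Let $\Gamma:=\R^d$ if $f\sim|x|^q$, and $\Gamma:=(0,\infty)$ otherwise. Define $h:=(Y-\kappa)^+1_\Gamma$.

At a point where $h>0$ we have, for large $L$,
$$Ph\geq PY-\kappa\geq e^{2\beta-m}Y-\kappa\geq e^{\beta-m}(Y-\kappa).$$
Indeed, the last inequality reads $(e^{2\beta}-e^\beta)Y\geq\kappa(e^m-e^\beta)$. It is clear if $m\leq\beta$. Otherwise $|x|\geq\beta^{1/q}L$, so $Y$ is large, while $m$ is bounded. Since $\theta f\geq m-o(1)$ uniformly on $\Gamma$, the function $h$ satisfies $Ph\geq e^{\eta-\theta f}h$ for small $\eta$. The lower bound on $Y$ shows that $\pi(h)$ is bounded away from zero. Finally
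$$\pi(h^2)\leq\int e^{2G(|x|)}dx\leq CL^d\exp\big((B+2\varepsilon(z_*+2\varepsilon))L\big).$$
This completes the proof of (\ref{J-asym}).

\emph{Step 4: conclusion.} Take $\eta_n:=1/\log n$. We have $\Lambda_*(y)=\min_{\theta>0}(\theta y+B\theta^{-1/q})$. For $y\geq n^{1/4}$ and large $n$, the minimizer is smaller than $\eta_n^2$, and $\eta_n^2y\geq\Lambda_*(y)$. Hence (\ref{J-asym}) gives $\Lambda_{\eta_n}(y)\sim\Lambda_*(y)$ uniformly in $y\geq n^{1/4}$. For $y<n^{1/4}$, the Gaussian term is equivalent to its value at $y=0$. Therefore $I_n$ is equivalent to the right hand side of (\ref{cor-eq}). The latter lies between $\min(t_n^2/(8n\sigma^2),\Lambda_*(t_n/2))$ and $\Lambda_*(t_n)$. So (\ref{range}) holds and Theorem~\ref{theo} applies.
\end{proof}

\begin{aex}[Laplace distribution]\label{ex-lap}
As in \cite{HL16}, take $\pi(x)=e^{-|x|}/2$ and $\Delta(u)=(1-|u|)^+$ on $\R$. Then $c=1$, $r_*=1/2-1/e$ and
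$$\varphi(p)=\frac12-\frac1e+2\int_0^1(1-u)\,e^{-u/2}\cosh(pu)\,du.$$
For $f(x)=x$ we get $B=-\int_{-1/2}^{1/2}\log\varphi(p)\,dp\approx0.0105$. The exponent is $t_n^2/(2n\sigma^2)$ for $\sqrt{n\log n}\ll t_n\ll n^{2/3}$, and it is $2\sqrt{Bt_n}$ for $n^{2/3}\ll t_n=O(n)$. By symmetry,
$$-\log\P_\mu\bigg(\Big|\frac1n\sum_{k=1}^nX_k\Big|\geq\delta\bigg)\sim2\sqrt{B\delta n}\approx0.205\,\sqrt{\delta n}.$$
For fixed $\delta$ and $\alpha\to0$, the number of iterations beyond which this probability stays below $\alpha$ is thus equivalent to $(\log\alpha)^2/(4B\delta)$. The subsolution of Remark~\ref{rem-rej} would give $\log(1/r_*)\approx2.02$ in place of $B$, hence an exponent about fourteen times too large.
\end{aex}

\section{Proof of Theorem~\ref{theo}}\label{sec-proof}

We begin with the dual formula. It is used for both bounds of Theorem~\ref{theo}.

\medskip
\begin{proof}{ of Proposition~\ref{pro-dual}}
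Let $h$ be a subsolution and let $g\in\L^2_+$. Then $\pi(he^{\eta-\theta f}g)\leq\langle Ph,g\rangle=\langle h,Pg\rangle$. Hence $\pi(h)\leq\langle h,R_g\rangle\leq\|h\|_2\|R_g\|_2$. This gives $e^{-J_\eta(\theta)}\leq\|R_g\|_2^2$.

Conversely, let ${\cal C}$ be the closure in $\L^2(\pi)$ of the convex cone
$$\big\{e^{\eta-\theta f}g-Pg-u\ :\ g,u\in\L^2_+,\ e^{-\theta f}g\in\L^2(\pi)\big\}.$$
Let $1-h$ be the projection of $1$ onto ${\cal C}$. Then $\inf_g\|R_g\|_2\leq\mathrm{dist}(1,{\cal C})=\|h\|_2$. By the properties of the projection onto a cone, $\pi(h)=\|h\|_2^2$ and $\langle h,\xi\rangle\leq0$ for all $\xi\in{\cal C}$. Taking $g=0$ shows that $h\geq0$. Taking $u=0$, and for $g$ the indicator functions of the sets on which $f$ is bounded, shows that $Ph\geq e^{\eta-\theta f}h$. So either $h=0$, or $h$ is a subsolution and $\|h\|_2^2=\pi(h)^2/\pi(h^2)\leq e^{-J_\eta(\theta)}$.
\end{proof}

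From now on (\ref{H1}) and (\ref{H2}) are in force. Most objects depend on $n$, and this index is usually omitted. Limits are taken as $n\to\infty$, and statements are meant for large $n$. The letter $C$ denotes constants independent of $n$.

\subsection{Tilted and killed operators}

For $\lambda>0$ and a measurable set $D$, put
\begin{equation}\label{def-M}
w:=e^{\lambda f/2}1_D,\qquad M\xi:=wP(w\xi),\qquad M^\perp:=(\Id-\Pi)M(\Id-\Pi).
\end{equation}
If $w$ is bounded, then $M$ is self-adjoint on $\L^2(\pi)$. Set $Z_0:=1$ and, for $k\geq1$,
\begin{equation}\label{def-Z}
Z_k(x):=\E_x\big[e^{\lambda S_k};\,X_1,\dots,X_k\in D\big]=P(wM^{k-1}w)(x).
\end{equation}
The next lemma is a version of the eigenvalue expansion of the Nagaev-Guivarc'h method. As in \cite{HP10}, the perturbation need not be small in operator norm.

\begin{lem}\label{lem-spec}
Assume that $\lambda\to0$, $\pi(D^c)=o(\lambda^2)$, $\|w\|_\infty=O(1)$ and $\limsup\|M^\perp\|_2<1$. Then $M$ has an eigenvalue
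$$\zeta=\|M\|_2=1+\sigma^2\lambda^2/2+o(\lambda^2)$$
with a unit eigenvector $\psi$ such that $\|\psi-1\|_2\to0$. Moreover there is a fixed $b\in(0,1)$ such that $\|M^k-\zeta^k\langle\psi,\cdot\rangle\psi\|_2\leq b^k$ for all $k\geq0$.
\end{lem}

\begin{proof}{}
Set $u:=w-1$. On $D$ we have $\lambda f\leq C$, so that
$$|u-\lambda f/2|\leq C|\lambda f|\min(1,|\lambda f|),\qquad|u-\lambda f/2-\lambda^2f^2/8|\leq C\lambda^2f^2\min(1,|\lambda f|).$$
Both $\|1_{D^c}\|_2$ and $\|\lambda f1_{D^c}\|_2$ are $o(\lambda)$. Hence dominated convergence and the Cauchy-Schwarz inequality give
$$\|u-\lambda f/2\|_2=o(\lambda),\qquad\pi(u)=\lambda^2\pi(f^2)/8+o(\lambda^2).$$
Since $u$ is bounded and tends to $0$ in measure, multiplication by $u$ tends strongly to $0$. Thus $\|uPu\|_2=o(\lambda)$, and $M^\perp\to P-\Pi$ strongly. From $M1=1+u+Pu+uPu$ we obtain
$$\langle1,M1\rangle=1+2\pi(u)+\langle u,Pu\rangle=1+\frac{\lambda^2}4\langle f,(\Id+P)f\rangle+o(\lambda^2),$$
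and $\chi:=(\Id-\Pi)M1=\frac\lambda2(\Id+P)f+o(\lambda)$ in $\L^2(\pi)$.

In particular $\|M-(\Pi+M^\perp)\|_2\to0$. Fix $b$ with $\limsup\|M^\perp\|_2<b<1$. By perturbation in operator norm, the spectrum of $M$ outside $[-b,b]$ is one simple eigenvalue $\zeta\to1$, with a unit eigenvector $\psi\to1$. Projecting the equation $M\psi=\zeta\psi$ by $\Pi$ and by $\Id-\Pi$ gives
$$\zeta=\langle1,M1\rangle+\langle\chi,(\zeta\,\Id-M^\perp)^{-1}\chi\rangle.$$
These inverses are uniformly bounded, so on centered functions they converge strongly to $(\Id-P)^{-1}$. The expansion of $\zeta$ follows from the identity
$$(\Id+P)+(\Id+P)^2(\Id-P)^{-1}=2(\Id+P)(\Id-P)^{-1}.$$
\end{proof}

The following lemma is the main step of the upper bound. It turns a lower bound on $J_\eta(\theta)$ into a set $A$ with two properties. The tilted operator killed on $A$ has a spectral gap, and the tilted weight of the paths entering $A$ is small in $\L^2(\pi)$.

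\begin{lem}\label{lem-set}
Assume that $\theta\to0$ and $\eta\to0$. Let $K\leq J_\eta(\theta)$ be positive and finite, with $\log(1/(\theta\eta))=o(K)$. Then there is a set $A$ with $\pi(A)\leq e^{-K+o(K)}$ and the following property. For every fixed $\alpha\in(0,1)$, the assumptions of Lemma~\ref{lem-spec} hold with $\lambda=\alpha\theta$ and $D=A^c$, and
\begin{equation}\label{flux}
\sup_{k\geq0}\ \zeta^{-k}\|1_AZ_k\|_2\leq e^{-K/2+o(K)}.
\end{equation}
\end{lem}

\begin{proof}{}
By Proposition~\ref{pro-dual} there is $g\in\L^2_+$ with $\|R_g\|_2^2\leq2e^{-K}$. Set
$$V:=1+Pg\geq1,\qquad A:=\{R_g>\eta V\},\qquad w_1:=e^{\theta f/2}1_{A^c}.$$
Outside $A$ we have $e^{\eta-\theta f}g\geq(1-\eta)V\geq e^{-2\eta}V$. Thus $w_1^2V\leq e^{3\eta}g$, and we get
\begin{equation}\label{drift}
P(w_1^2V)\leq e^{3\eta}V,\qquad\pi(A)\leq\pi(V^21_A)\leq2\eta^{-2}e^{-K}.
\end{equation}
This gives the bound on $\pi(A)$, and also $\pi(A)=o(\theta^2)$. By (\ref{def-P}) and (\ref{drift}) we have $rw_1^2\leq e^{3\eta}$. So (\ref{H2}) yields $w_1^2\leq\max(e^{\theta z_0},e^{3\eta}/r_0)$. Hence $w=w_1^\alpha$ is uniformly bounded, and $\|w-1\|_2\to0$.

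Let us bound $\|M^\perp\|_2$. Let $\xi\in\L^2(\pi)$ be centered with $\|\xi\|_2=1$, and let $\omega^2$ be the variance of $|\xi|$ under $\pi$, with $\omega\geq0$. Integrate the inequality
$$2\,w_1(x)|\xi(x)|\,w_1(y)|\xi(y)|\leq\xi(x)^2\,\frac{w_1(y)^2V(y)}{V(x)}+\xi(y)^2\,\frac{w_1(x)^2V(x)}{V(y)}$$
against the symmetric measure $\pi(dx)P(x,dy)$. By (\ref{drift}) this gives $\langle w_1|\xi|,P(w_1|\xi|)\rangle\leq e^{3\eta}$. Then H\"older's inequality for the measure $|\xi(x)\xi(y)|\,\pi(dx)P(x,dy)$ and (\ref{H1}) give
\begin{equation}\label{gap1}
|\langle\xi,M\xi\rangle|\leq e^{3\eta\alpha}\,\langle|\xi|,P|\xi|\rangle^{1-\alpha}\leq e^{3\eta}\big(1-(1-\varrho_2)\,\omega^2\big)^{1-\alpha}.
\end{equation}
On the other hand, splitting $|\xi|$ into its mean and its centered part gives $\|(w-1)\xi\|_2\leq\|w-1\|_2+\omega\|w-1\|_\infty$. Since $|\langle\xi,P\xi\rangle|\leq\varrho_2$, it follows that
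\begin{equation}\label{gap2}
|\langle\xi,M\xi\rangle|\leq\varrho_2+C\big(\|w-1\|_2+\omega\big).
\end{equation}
Fix $\omega_0\in(0,1)$ with $\varrho_2+C\omega_0<1$. Use (\ref{gap1}) if $\omega\geq\omega_0$, and (\ref{gap2}) otherwise. This proves that $\limsup\|M^\perp\|_2<1$. So Lemma~\ref{lem-spec} applies, and in particular $\zeta\geq1$.

It remains to prove (\ref{flux}). We have $e^{\lambda S_k}\leq1+e^{\theta S_k}$ and $V\geq1$. Iterating (\ref{drift}) therefore gives
\begin{equation}\label{ZV}
Z_k\leq2e^{3\eta k}V.
\end{equation}
Let $l:=\lceil K/\log(1/b)\rceil$, with $b$ given by Lemma~\ref{lem-spec}. For $k>l$, that lemma and (\ref{def-Z}) give
$$\|Z_k-\zeta^{k-l}Z_l\|_2\leq C\zeta^kb^l\leq C\zeta^ke^{-K}.$$
Using (\ref{ZV}) only for indices at most $l$, we obtain for every $k\geq0$
$$\zeta^{-k}\|1_AZ_k\|_2\leq2e^{3\eta l}\|V1_A\|_2+Ce^{-K}.$$
Since $\eta l=o(K)$, the conclusion follows from (\ref{drift}).
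\end{proof}

\subsection{The upper bound}

Write $t,\eta,I$ for $t_n,\eta_n,I_n$. The function $H(\theta):=\theta t-n\sigma^2\theta^2/2$ increases on $[0,t/(n\sigma^2)]$ from $0$ to $t^2/(2n\sigma^2)$, and this last value is at least $I$. Let $\bar\theta$ be the point of this interval such that $H(\bar\theta)=I$. Then
\begin{equation}\label{thetabar}
I\leq\bar\theta t\leq2I,\qquad n\sigma^2\bar\theta^2\leq2I.
\end{equation}
By (\ref{range}) we have $\bar\theta\to0$, hence $I=o(t)$. Moreover $1/\bar\theta$ and $1/\eta$ are $O(n)$. Choosing $y=t-n\sigma^2\theta$ in (\ref{def-I}) gives
\begin{equation}\label{JH}
J_\eta(\theta)\geq I-H(\theta)\qquad(0<\theta\leq\bar\theta).
\end{equation}

\begin{proof}{ of Theorem~\ref{theo}(a)}
We have $\P_\mu\leq C\,\P_\pi$ and $\log n=o(I)$. So it suffices to bound $\P_\pi(S_k\geq t)$ uniformly in $1\leq k\leq n$. Fix an integer $N\geq4$, and set
$$\theta_j:=j\bar\theta/N,\qquad K_j:=I-H(\theta_j).$$
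By (\ref{thetabar}), $H(\theta_{j+1})-H(\theta_j)\leq2I/N$. For $j\leq N-1$ we have
$$K_j\geq K_{N-1}=\frac{\bar\theta t-n\sigma^2\bar\theta^2}N+\frac{n\sigma^2\bar\theta^2}{2N^2}\geq\frac I{N^2}.$$
Hence, by (\ref{JH}), Lemma~\ref{lem-set} applies to $(\theta_j,K_j)$ for $2\leq j\leq N-1$ and provides sets $A_j$. Let $E_j$ be the event $\{X_1,\dots,X_k\notin A_j\}$. The events
$$E_2^c,\qquad E_j\cap E_{j+1}^c\quad(2\leq j\leq N-2),\qquad E_{N-1}$$
cover the probability space. We show that each of them contributes at most $\exp(-I+4I/N+o(I))$ to $\P_\pi(S_k\geq t)$. Since $N$ is arbitrary, this proves (a). Note that, by Lemma~\ref{lem-spec} and (\ref{thetabar}), each eigenvalue $\zeta$ used below satisfies
\begin{equation}\label{zeta-n}
e^{-\lambda t}\zeta^n=e^{-H(\lambda)+o(I)}.
\end{equation}

First, $\P_\pi(E_2^c)\leq n\pi(A_2)\leq\exp(-I+H(\theta_2)+o(I))$, and $H(\theta_2)\leq4I/N$.

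Second, take $\lambda=\theta_{N-2}$ and $D=A_{N-1}^c$ in (\ref{def-M}). Then
$$\P_\pi(S_k\geq t,\,E_{N-1})\leq e^{-\lambda t}\langle w,M^{k-1}w\rangle\leq e^{-H(\theta_{N-2})+o(I)},$$
and $H(\theta_{N-2})\geq I-4I/N$.

Third, let $2\leq j\leq N-2$ and $\lambda=\theta_{j-1}$. Let $w,M,\zeta$ be associated with $(\lambda,A_j^c)$, and let $Z'_i,\zeta'$ be associated with $(\lambda,A_{j+1}^c)$. Decompose according to the first time $i$ and the last time $l$ in $\{1,\dots,k\}$ at which the chain is in $A_{j+1}$. Keep the constraint of avoiding $A_j$ only at the times $i,\dots,l$. By the Markov property, and by reversibility for the part of the path before time $i$,
\begin{align*}
\E_\pi\big[e^{\lambda S_k};\,E_j\cap E_{j+1}^c\big]
&\leq\sum_{1\leq i\leq l\leq k}\big\langle w1_{A_{j+1}}Z'_{i-1},\ M^{l-i}\big(w1_{A_{j+1}}Z'_{k-l}\big)\big\rangle\\
&\leq Cn^2\max(\zeta,\zeta')^n\,e^{-K_{j+1}+o(I)},
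\end{align*}
where (\ref{flux}) is used for both ends of the path. Now Markov's inequality and (\ref{zeta-n}) give
$$\P_\pi(S_k\geq t,\,E_j\cap E_{j+1}^c)\leq\exp\big(-I+H(\theta_{j+1})-H(\theta_{j-1})+o(I)\big),$$
which is the required bound.
\end{proof}

\subsection{The lower bound}

We first show that the level $y$ can be reached in a short time at the cost $\Lambda_\eta(y)$. The estimate is not asymptotic.

\begin{lem}\label{lem-exc}
Let $\eta\in(0,1]$ and $y>0$. If $L$ is an integer with $\eta L\geq\Lambda_\eta(y)/2+\log(4/\eta)$, then
$$F:=\P_\pi\Big(\max_{1\leq k\leq2L}S_k>y-z_0\Big)\geq\frac{r_0\eta^2}{32}\,e^{-\Lambda_\eta(y)}.$$
\end{lem}

\begin{proof}{}
Let $\theta>0$ and $\Phi(z):=\exp(\theta\min(z,y/2))$. With $S_0=0$, define the bounded function
$$g(x):=\sum_{k\geq0}e^{-\eta(k+1)}\,\E_x\big[\Phi(f(x)+S_k)\big].$$
By the Markov property and $\Phi(0)=1$,
$$\big(1+Pg-e^{\eta-\theta f}g\big)(x)=\sum_{k\geq0}e^{-\eta k}\,\E_x\big[\Phi(S_k)-e^{-\theta f(x)}\Phi(f(x)+S_k)\big].$$
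The expression in brackets is at most $e^{\theta y/2}$, and it is nonpositive when $f(x)+S_k\leq y/2$. Set $u_k(x):=\P_x(f(x)+S_k>y/2)$. Then $R_g\leq e^{\theta y/2}\sum_ke^{-\eta k}u_k$. The functions $u_k$ do not depend on $\theta$. So Proposition~\ref{pro-dual}, followed by an optimization in $\theta$, gives
\begin{equation}\label{half}
e^{-\Lambda_\eta(y)/2}\leq\sum_{k\geq0}e^{-\eta k}\|u_k\|_2.
\end{equation}

We now glue two such paths together. Under $\P_\pi$ and given $X_{k+1}=x$, the sums $S_k$ and $S_{2k+1}-S_{k+1}$ are independent. By reversibility, both have the law of $S_k$ under $\P_x$. If both exceed $y/2-f(x)$, then $S_{2k+1}>y-f(x)$. Therefore
$$\pi\big(u_k^21_{\{f\leq z_0\}}\big)\leq\P_\pi(S_{2k+1}>y-z_0).$$
Conditioning in the same way on $(X_{k+1},X_{k+2})$ and using (\ref{H2}), we get
$$r_0\,\pi\big(u_k^21_{\{f>z_0\}}\big)\leq\langle u_k,Pu_k\rangle\leq\P_\pi(S_{2k+2}>y).$$
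Thus $\|u_k\|_2^2\leq2F/r_0$ for $k<L$. Since $u_k\leq1$ and $\sum_ke^{-\eta k}\leq2/\eta$, Inequality (\ref{half}) yields
$$\frac\eta2\,e^{-\Lambda_\eta(y)/2}\leq\sqrt{2F/r_0}+e^{-\eta L}.$$
By the choice of $L$, the last term is at most half of the left hand side.
\end{proof}

The Gaussian contribution is obtained by the usual change of measure.

\begin{lem}\label{lem-mod}
Let $k\to\infty$, $v/\sqrt k\to\infty$ and $v/k\to0$. Let $\nu$ be probability measures whose densities $\nu'$ with respect to $\pi$ are bounded in $\L^2(\pi)$. Let $h_0\geq0$ be a fixed bounded function with $\pi(h_0)=1$. Then
$$\E_\nu\big[h_0(X_k);\,S_k\geq v\big]\geq\exp\Big(-(1+o(1))\frac{v^2}{2k\sigma^2}\Big).$$
\end{lem}

\begin{proof}{}
Set $\lambda_0:=v/(k\sigma^2)\to0$ and $\kappa:=\lambda_0v\to\infty$. Fix $a>0$ with $e^a\varrho_2<1$, and let $D:=\{3\lambda_0|f|\leq a\}$. Since $f\in\L^2(\pi)$, we have $\pi(D^c)=o(\lambda_0^2)$. Let $\lambda=\alpha\lambda_0$ with a fixed $\alpha\in(0,3)$. Writing $P=(P-\Pi)+\Pi$ gives $\|M^\perp\|_2\leq e^a\varrho_2+\|w-\pi(w)\|_2^2$. So Lemma~\ref{lem-spec} applies, and
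\begin{align*}
m(\alpha)&:=\E_\nu\big[h_0(X_k)\,e^{\alpha\kappa S_k/v};\,X_1,\dots,X_k\in D\big]\\
&\phantom{:}=\langle wP\nu',M^{k-1}(wh_0)\rangle=(1+o(1))\,\zeta^{k-1}=e^{\kappa(\alpha^2/2+o(1))}.
\end{align*}
Take $\alpha=1+\varepsilon$ with $\varepsilon\in(0,1)$. Consider the probability measure whose density with respect to $\P_\nu$ is the above integrand divided by $m(\alpha)$. Apply the exponential Markov inequality, using the estimates of $m$ at points close to $\alpha$. It shows that $S_k/v\to\alpha$ in probability under this measure. Restricting to the event $\{1\leq S_k/v\leq1+2\varepsilon\}$, we obtain
$$\E_\nu\big[h_0(X_k);\,S_k\geq v\big]\geq(1-o(1))\,m(\alpha)\,e^{-\alpha\kappa(1+2\varepsilon)}.$$
The lemma follows since $\varepsilon$ is arbitrary.
\end{proof}

Since $J_\eta\geq0$, we have
\begin{equation}\label{homog}
\Lambda_\eta(ay)\leq a\Lambda_\eta(y),\qquad I_{n,\eta}(at)\leq a^2I_{n,\eta}(t)\qquad(a\geq1).
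\end{equation}

\begin{proof}{ of Theorem~\ref{theo}(b)}
In view of (a), only a lower bound on the probability is needed. Let $h_0:=P(d\mu/d\pi)$. By time reversal,
$$\P_\mu(S_n\geq t)=\E_\pi\big[h_0(X_n);\,S_n\geq t\big].$$
Fix $\varepsilon\in(0,1)$. By (\ref{homog}) there are $y,v\geq0$ such that
\begin{equation}\label{choice}
y+v=(1+\varepsilon)t,\qquad\frac{v^2}{2n\sigma^2}+\Lambda_\eta(y)\leq(1+\varepsilon)^2I+1.
\end{equation}
We build a path in three stages.

\emph{The excursion.} If $y>z_0$, let $\tau$ be the first time $k$ such that $S_k>y-z_0$. Note that $f(X_\tau)>0$. By (\ref{range}), Lemma~\ref{lem-exc} applies with $L=O(I/\eta)=o(n)$. Since $\log n=o(I)$, there is a deterministic $i=o(n)$ such that
$$\P_\pi(\tau=i)\geq e^{-\Lambda_\eta(y)-o(I)}\geq e^{-5I}.$$
If $y\leq z_0$, set $\tau=i=0$. In both cases $S_i\geq y-z_0$ on $\{\tau=i\}$. The conditional law $\nu_0$ of $X_i$ given $\tau=i$ has a density bounded by $e^{5I}$. It is either carried by $\{f>0\}$ or equal to $\pi$.

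\emph{The return to equilibrium.} Choose a positive integer $l=O(I)$ with $\varrho_2^le^{5I}\leq1$. Then the density of $\nu_0P^l$ has norm at most $2$ in $\L^2(\pi)$. By (\ref{H3}), or by stationarity if $\nu_0=\pi$,
$$\E_{\nu_0}\Big[\sum_{j=1}^lf^-(X_j)\Big]\leq Cl=o(t).$$
Hence the event $\{S_l\geq-\varepsilon t/2\}$ has $\P_{\nu_0}$-probability at least $1/2$. The conditional law $\nu$ of $X_l$ given this event has a density of norm at most $4$ in $\L^2(\pi)$.

\emph{The Gaussian deviation.} Apply Lemma~\ref{lem-mod} to $\nu$, with $k:=n-i-l\sim n$ and with the level $v_1:=\max(v,n^{1/2}I^{1/4})$. This is possible because $v_1=O(\sqrt{nI})=o(n)$. Moreover $v_1^2/(2k\sigma^2)\leq v^2/(2n\sigma^2)+o(I)$.

When the three stages succeed, $S_n\geq y-z_0-\varepsilon t/2+v\geq t$. The Markov property and (\ref{choice}) give
$$\P_\mu(S_n\geq t)\geq\exp\Big(-\Lambda_\eta(y)-\frac{v^2}{2n\sigma^2}-o(I)\Big)\geq\exp\big(-(1+\varepsilon)^2I-o(I)\big).$$
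This proves (b), since $\varepsilon$ is arbitrary.
\end{proof}

\begin{proof}{ of Theorem~\ref{theo}(c)}
Let $y$ achieve the second infimum in (\ref{def-I}) up to an error of $1$. Since $I=o(t^2/n)$, we have $y\sim t$. By (\ref{homog}),
$$(y/t)\,\Lambda_\eta(t)\leq\Lambda_\eta(y)\leq I+1\leq\Lambda_\eta(t)+1.$$
Thus $I\sim\Lambda_\eta(t)\sim\Lambda_\eta(t+z_0)$. The result follows from (a) and from Lemma~\ref{lem-exc}, applied at the level $t+z_0$ with $L=o(n)$.
\end{proof}

\subsection{The range of validity}

\begin{proof}{ of Proposition~\ref{pro-range}}
Let $\theta>0$. By (\ref{H2}), the function $1_{\{f>z\}}$ is a subsolution for $\eta=1$ when $z$ is large enough. Hence $J_1(\theta)<\infty$ for every $\theta>0$, and so $\Lambda_1(n)=o(n)$. For $\eta\leq1$ we have $J_\eta\leq J_1$. Therefore, by (\ref{homog}),
$$I_n\leq\Lambda_1(t_n)\leq C\Lambda_1(n)\leq Cn\eta_n^2=o(n\eta_n).$$

We turn to the first condition in (\ref{range}). By (\ref{H1}) and the Riesz-Thorin theorem, there is $p\in[4/3,2)$ with $\varrho_p:=\|P-\Pi\|_p<1$. Fix $a>0$ with $e^a\varrho_p<1$. Let $\theta\leq n^{-1/4}$, let $h$ be a subsolution for $(\theta,\eta_n)$, and set $A:=\{\theta f>a\}$. Outside $A$ we have $h\leq e^aPh$. Since $\|Ph\|_p\leq\pi(h)+\varrho_p\|h\|_p$, we get
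$$\|h\|_p\leq C\big(\|h1_A\|_p+\pi(h)\big).$$
The function $u:=(e^{\theta f}-1)^+1_{A^c}$ is at most $C\min(1,\theta|f|)$, so $\|u\|_4\leq C\theta^{1/2}$. Integrating the inequality $h1_{A^c}\leq e^{-\eta_n}(1+u)Ph$ gives
$$(1-e^{-\eta_n})\,\pi(h)\leq\pi(h1_A)+C\theta^{1/2}\|h\|_p.$$
Now $\theta^{1/2}\leq n^{-1/8}=o(\eta_n)$. So the last two displays and H\"older's inequality give
$$\eta_n\,\pi(h)\leq C\|h1_A\|_p\leq C\,\pi(A)^{1/p-1/2}\,\|h\|_2.$$
The probability $\pi(A)\leq\pi(f>an^{1/4})$ decreases faster than any power of $n$. Hence $J_{\eta_n}(\theta)/\log n\to\infty$ uniformly in $\theta\leq n^{-1/4}$. For $\theta>n^{-1/4}$ we have $\theta t_n/2\geq n^{1/4}$. Thus $\Lambda_{\eta_n}(t_n/2)/\log n\to\infty$. We conclude with the inequality $I_n\geq\min\big(t_n^2/(8n\sigma^2),\Lambda_{\eta_n}(t_n/2)\big)$.
\end{proof}

\section{Conclusion}

Under (\ref{H1}), (\ref{H2}) and (\ref{H3}), and in the range (\ref{range}), the logarithm of the deviation probability is determined to first order by $\sigma^2$ and by the function $J_\eta$. We close by comparing this with the two usual tools for studying Metropolis-Hastings kernels.
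\begin{enumerate}
\item Drift conditions generally provide bounds in one direction only. Here, once an error in $\L^2(\pi)$ is allowed in the multiplicative drift inequality, the best drift function gives the exact exponent. By Proposition~\ref{pro-dual}, its optimality can be certified by a subsolution.
\item The essential spectral radius describes the kernel at infinity by a single number. In Corollary~\ref{cor}, the constant $\gamma=\varphi(0)$ of \cite{HL16} fixes the radius at which the test functions are cut off, through the equation $\gamma\,e^{\theta|x|^q}=1$. The exponent itself depends on the whole function $\varphi$ on $[-c/2,c/2]$.
\end{enumerate}
Our results give no prefactor, and they do not cover probabilities which are only polynomially small. Without (\ref{H3}), we have an upper bound for $S_n$, and an equivalent only for its running maximum in the range of Theorem~\ref{theo}(c). The explicit computation of $J_\eta$ for anisotropic exponential tails is left open.

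\end{document}
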